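\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Phase transitions of scalogram contours]{Two Phase Transitions for Scalogram Contours of White Noise under Well-Localized Analytic Wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contours of the scalogram are routinely used to outline features in the time-scale domain, which presumes that they close up. We determine when they do for Gaussian white noise and any analytic wavelet whose Fourier transform is smooth, decays rapidly, and vanishes to order eight at the origin. There are two critical levels $0<c_-<c_+<\infty$. At each level strictly between them, almost surely infinitely many contours fail to close. Each of these has finite Euclidean length, and both of its ends lie on the time axis. At each other level, including $c_\pm$, almost surely all contours are closed. The non-closed contours persist when a bounded signal is added. This gives a non-uniqueness phase for percolation in the hyperbolic plane, proved without positive association or a unimodular symmetry group.
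\end{abstract}

\maketitle

\section{Introduction}
The analytic wavelet transform (AWT) represents a recording $Y=f+\Phi$, made of a signal $f$ and a noise $\Phi$, by a complex function $W_Y(t,s)$ of time $t\in\mathbb R$ and scale $s>0$. Its magnitude, the scalogram, is usually read from a contour plot. For instance, the standard significance test encloses the regions where the scalogram exceeds a quantile of its null distribution \cite{TC}. Liu, Sheu and Wu \cite{LSW} studied $|W_Y|$ as a random field under Gaussian noise. They proved that almost every level set is a one-dimensional manifold, and they left the global geometry and topology of these sets open.

The first global question is whether the contours of noise are closed curves. For homogeneous planar fields with positive correlations, under mild conditions, they are closed at every level \cite{Al}. For many planar Gaussian fields without that positivity there is still a single critical level \cite{MRV}. The scalogram of white noise, however, is invariant under translations and dilations, which are isometries of the hyperbolic plane. In that geometry a random set and its complement can percolate together. This was shown for Bernoulli, Voronoi and Boolean percolation by Lalley \cite{La}, Benjamini and Schramm \cite{BS}, and Tykesson \cite{Ty}. Hutchcroft \cite{Hu} proved non-uniqueness for Bernoulli percolation with nonunimodular symmetry. Recent preprints \cite{OA} establish, for Bernoulli bond percolation, non-uniqueness and the absence of critical percolation on all nonamenable quasi-transitive graphs. Glazman, Harel and Zelesko \cite{GHZ} treat positively associated processes on arbitrary planar graphs.

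These methods do not apply to the scalogram. The field $|W_\Phi|$ is not a monotone function of the noise, and we have no FKG inequality for it. It cannot be altered freely in a bounded region, since for many wavelets $W_\Phi$ is real analytic. Its symmetry group, the affine group, is amenable and not unimodular. Special wavelets, such as those of Cauchy type, have a larger symmetry group \cite{BH}, but we cannot assume one.

In this work we obtain the phase diagram for all wavelets satisfying the localization condition in Assumption \ref{A}. First, we show that a chosen curve can be added to an excursion set, at bounded cost, without destroying any existing connection. Second, we deduce that the levels at which an excursion set percolates to scale zero form an open set. Third, we prove that at every level one of the two excursion sets percolates. Since $(0,\infty)$ is connected, the two open sets of levels overlap, and the overlap is exactly the set of levels with non-closed contours. Finally, we transfer the fine-scale conclusion to signals that are negligible at fine scales, observed in noise with a power-law spectral tail. To our knowledge, no such phase was previously known for a scalogram.

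Section \ref{S2} sets up the model and four basic lemmas. Section \ref{S3} states the results, Section \ref{S4} is a short conclusion, and the proofs are collected in Section \ref{S5}.

\section{Preliminary}\label{S2}
We write $W_f(t,s)=s^{-1/2}\int f(\tau)\overline{\psi((\tau-t)/s)}\,d\tau$.

\begin{Assumption}\label{A}
The Fourier transform $\widehat\psi$ vanishes on $(-\infty,0]$, is smooth on $(0,\infty)$, and satisfies $\int|\widehat\psi|^2=1$. For all $j,N\ge0$,
\[
|(\lambda\partial_\lambda)^j\widehat\psi(\lambda)|\le C_{j,N}\min(\lambda^{8},\lambda^{-N}),\qquad\lambda>0.
\]
\end{Assumption}

\begin{Example}
After normalization, this holds for the Morse wavelets $\widehat\psi(\lambda)=\lambda^{\beta_1}e^{-\lambda^{\beta_2}}$ with $\beta_1\ge8$ and $\beta_2>0$, for log-normal wavelets, and for every nonzero $\widehat\psi\in C_c^\infty(0,\infty)$.
\end{Example}

Except in Corollary \ref{cor}, $\Phi$ is white noise with spectral measure $d\lambda$, and Assumption \ref{A} is in force. As in \cite[Lemma 1]{LSW}, $X=W_\Phi$ is a circularly symmetric Gaussian field with
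\begin{equation}\label{cov}
\EE\big[X(t,s)\overline{X(t',s')}\big]=\sqrt{ss'}\int_0^\infty e^{i(t-t')\lambda}\,\overline{\widehat\psi(s\lambda)}\,\widehat\psi(s'\lambda)\,d\lambda .
\end{equation}
Its law is invariant under the affine maps $(t,s)\mapsto(at+b,as)$, $a>0$. The covariance decays, so translations and dilations each act ergodically.

We give $\HH=\mathbb R\times(0,\infty)$ the metric $(dt^2+ds^2)/s^2$, with distance $d$ and closed balls $B(z,r)$. Lengths, areas and boundedness are hyperbolic unless called Euclidean. We call $s$ the \emph{height}, and write $|u|_j=\sum_{i\le j}|\nabla^iu|$ with covariant derivatives. For a level $c>0$ and a sign $\sigma=\pm1$, put
\[
g=\sigma(|X|^2-c^2),\qquad E=E^\sigma_c=\{g>0\},\qquad L_c=\{|X|=c\}.
\]
A \emph{contour} is a component of $L_c$, and it is \emph{closed} if it is a loop. Constants $C$ may change from line to line. All estimates are uniform for $c$ in compact subsets of $(0,\infty)$.

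Each dyadic interval $I$ defines a \emph{cell} $I\times[|I|/2,|I|]$, which we identify with its Euclidean center $v=v_I$. The cell lies in $B(v,1)$. A ball of radius $r$ contains at most $Ce^r$ centers.

\begin{Lemma}\label{L1}
We can write $X=\sum_vX_v$, where the $X_v$ are independent, smooth, circularly symmetric Gaussian fields whose laws correspond under the affine maps between cells. The variables $G_v=\sup_z e^{8d(v,z)}|X_v|_3(z)$ satisfy $\PP(G_v>r)\le Ce^{-r^2/C}$.
\end{Lemma}

For $0<\delta<1$, call a cell \emph{$\delta$-weak} if it contains a point $z$ such that $|g|_1(z)\le\delta$ and $|g|_2\le\delta^{-1/20}$ on $B(z,1)$. These are the places where a small perturbation may change the topology of $L_c$.

\begin{Lemma}\label{L2}
There is a constant $\ell_0\ge3$ with the following properties.

(a) If $z_1,\dots,z_m$ are pairwise at distance at least $\ell_0-2$, the density of $(X(z_i))_i$ is at most $C^m$.

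(b) If $v_1,\dots,v_m$ are pairwise at distance at least $\ell_0$, then
\[
\PP(v_i\text{ is $\delta_i$-weak for all }i)\le\prod_iC\delta_i^{9/10}.
\]

(c) Almost surely $c$ is a regular value of $|X|$, and $L_c$ is transversal to any given Euclidean line. In a compact set, the length of $L_c$ and the number of its points on that line have finite means.
\end{Lemma}

The next lemma is a one-sided version of the stability of level sets used by Nazarov and Sodin \cite{NS}.

\begin{Lemma}\label{L3}
Let $g_0,g_1$ be smooth real functions on $\HH$ with $|g_1-g_0|_1<|g_0|_1/100$ on a closed set $A$. There is a homeomorphism $T$ of $\HH$ that moves points by at most $1/50$, fixes the points at distance at least $1$ from $A$, and has the following properties.

(a) If $B(z,1/50)\subset A$, then $\operatorname{sgn}g_1(Tz)=\operatorname{sgn}g_0(z)$.

(b) If $g_1>0$ on $\{g_0\ge0\}\setminus A$, then $T\{g_0>0\}\subset\{g_1>0\}$.
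\end{Lemma}

For a dyadic interval $J$, let $X^J=\sum_{I\subset J}X_{v_I}$. Non-overlapping intervals give independent fields. When working with $X^J$ we use the affine coordinates in which $J=[0,1]$, and we set $D_\delta=[1/4,3/4]\times(0,\delta]$. A smooth function $u$ is \emph{tame} on $D_\delta$ if $|u|_1\le s^{-1}$ and $\big||u|^2-c^2\big|_1\ge s^3$ there. If $u$ is tame and $|u'-u|_1\le s^6$ on $D_\delta$, then $\big||u'|^2-|u|^2\big|_1\le Cs^5$. Hence, for small $\delta$, Lemma \ref{L3}(a) with $A=D_\delta$ carries level and excursion sets of $|u|$ to those of $|u'|$.

\begin{Lemma}\label{L4}
On $D_1$ we have $|X-X^J|_1\le Cs^8\sum_vG_ve^{-8d(v,v_J)}$. With probability tending to one as $\delta\to0$, both $X$ and $X^J$ are tame on $D_\delta$ and $|X-X^J|_1\le s^6$ there.
\end{Lemma}

We also use planar duality in this form: a closed subset of a rectangle either contains a connected set joining two given opposite sides, or its complement contains a path joining the other two.

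\section{Main results}\label{S3}

\subsection{The three phases}
\begin{Theorem}\label{thm}
Let $\Phi$ be Gaussian white noise and let $\psi$ satisfy Assumption \ref{A}. There are constants $0<c_-<c_+<\infty$, depending only on $\psi$, such that for each fixed $c>0$ the following hold almost surely.

(a) If $c\le c_-$ or $c\ge c_+$, every contour is closed. The set $\HH\setminus L_c$ has exactly one unbounded component. It lies in $\{|W_\Phi|>c\}$ if $c\le c_-$, and in $\{|W_\Phi|<c\}$ if $c\ge c_+$.

(b) If $c_-<c<c_+$, infinitely many contours are not closed. Each has finite Euclidean length, and both of its ends converge to points of the time axis. These endpoints are dense in the axis. Both $\{|W_\Phi|>c\}$ and $\{|W_\Phi|<c\}$ have infinitely many unbounded components.
\end{Theorem}

The main assertion is the strict inequality $c_-<c_+$, which needs no restriction on the bandwidth of $\psi$. The theorem is proved in Section \ref{pf:thm} from the four propositions below.

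\subsection{Adding a curve to an excursion set}
Let $R$ be a large integer and $\delta_R=\exp(-R^{1/5})$.

\begin{Definition}
A ball $B(v,\rho)$, where $v$ is a cell and $\rho\ge R$ is an integer, is \emph{bad} if one of the following holds:
\begin{itemize}
\item[(B1)] $G_v>\rho^{2/3}$;
\item[(B2)] $v$ is $e^{-5\rho}$-weak;
\item[(B3)] $\rho=2R$, and there are $j=\lceil R^{9/10}\rceil$ cells $w_1,\dots,w_j$ that are $\delta_R$-weak and pairwise at distance at least $\ell_0$, with $d(v,w_1)+\sum_{i<j}d(w_i,w_{i+1})\le2R$.
\end{itemize}
A cell is \emph{regular} if its center lies in no bad ball.
\end{Definition}

A \emph{descent} of a rectangle is a path in it from its top side to its bottom side.

\begin{Proposition}\label{P1}
The probability that a given cell is regular tends to one as $R\to\infty$. Moreover, there is $p_0\in(0,1)$ such that the following holds for large $R$. Let $\mathcal N$ be a random set of cells, possibly dependent on $X$, with $\PP(v_1,\dots,v_m\in\mathcal N)\le p_0^m$ for all distinct $v_i$. Then the probability that some descent of $[-M,M]\times[2^{-n},1]$ meets at most $N$ regular cells outside $\mathcal N$ is at most $C_{M,N}e^{-n/60}$.
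\end{Proposition}

\begin{Proposition}\label{P2}
For large $R$ there are $\eta>0$ and $K_0<\infty$ with the following property. Fix a cell $x$, and obtain $X'$ from $X$ by resampling the $X_v$ with $v\in B(x,R)$. Define $g'$ and $E'$ from $X'$. Condition on a realization of $(X_v)$ for which $x$ is regular, and let $\Gamma\subset B(x,\sqrt R)$ be a curve of length at most $R$. With conditional probability at least $\eta$, all of the following hold.

(a) $\Gamma\subset E'$.

(b) There is a homeomorphism $T$ that moves points by at most $1/50$ and fixes $B(x,\sqrt R)$ pointwise, with $T(E)\subset E'$ and $\operatorname{sgn}g'(Tz)=\operatorname{sgn}g(z)$ for $z\notin B(x,R)$.

(c) At most $K_0$ components of $E'\cap\{R+1<d(x,\cdot)<R+3\}$ meet the circle $\{d(x,\cdot)=R+2\}$.
\end{Proposition}

This replaces the finite energy property of lattice models. For real Gaussian fields one can add a positive function instead, as in \cite{Se}, but adding a fixed function can decrease a modulus. We multiply the $X_v$ by weights that vary slowly near the weak cells and return quickly to one elsewhere. The proofs are in Sections \ref{pf:P1} and \ref{pf:P2}.

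\subsection{Percolation to scale zero}
For a compact interval $I$, let $\mathcal C(I)$ be the event that, for some $h>0$ and every $\varepsilon<h$, the set $E_c^\sigma$ contains a descent of $I\times[\varepsilon,h]$. By affine invariance its probability does not depend on $I$. The increasing union $\bigcup_n\mathcal C([-n,n])$ is translation invariant, so this probability is $0$ or $1$. In the second case we say that $E_c^\sigma$ \emph{percolates}.

\begin{Proposition}\label{P3}
For each sign $\sigma$, the set of levels at which $E^\sigma_c$ percolates is open.
\end{Proposition}

\begin{Proposition}\label{P4}
For each $c>0$, at least one of $E_c^+$ and $E_c^-$ percolates.
\end{Proposition}

The proof of Proposition \ref{P3}, in Section \ref{pf:P3}, adapts the idea of Aizenman and Barsky \cite{AB} of identifying a pivotal site by a double connection. The proof of Proposition \ref{P4}, in Section \ref{pf:P4}, uses mass transport \cite{BLPS} for the dilation group alone.

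\subsection{Signals and colored noise}
\begin{Corollary}\label{cor}
Let $\Phi$ be centered stationary Gaussian noise. Suppose that its spectral measure is locally finite and has density $\lambda^{-\kappa}(1+O(\lambda^{-\alpha}))$ for large $\lambda$, where $\kappa\ge0$ and $\alpha>0$. Suppose that $\lambda^{-\kappa/2}\widehat\psi(\lambda)$ satisfies Assumption \ref{A}, and let $c_\pm$ be its critical levels.

Almost surely, the following hold for every bounded $f$ with $W_f=o(s^{\kappa/2})$ as $s\to0$, locally uniformly in $t$, and for every regular value $c>0$ of $s^{-\kappa/2}|W_{f+\Phi}|$.

(a) If $c_-<c<c_+$, then over every time interval some contour at level $c$ comes arbitrarily close to the time axis.

(b) If $c\notin[c_-,c_+]$, no arc of a contour at level $c$ tends to the time axis while staying over a bounded time interval.
\end{Corollary}

Since $|W_f|\le\|f\|_\infty\|\psi\|_1\sqrt s$, every bounded signal qualifies when $\kappa<1$. The case $\kappa>1$ covers noise of finite variance, as considered in \cite{LSW}. The proof is in Section \ref{pf:cor}.

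\section{Conclusion}\label{S4}
Under Assumption \ref{A}, the contours of the white noise scalogram undergo two distinct transitions. Between them, noise alone produces contours that descend through all fine scales over every time interval, so such a contour is not by itself evidence of a singularity of the signal. Our argument gives no useful numerical bounds on $c_\pm$. The vanishing order eight comes from our estimates, and we do not claim that it is necessary.

\section{Proofs}\label{S5}

\subsection{Proof of Lemma \ref{L1}}
Take a real $\vartheta\in C_c^\infty(1,2)$ with $2\pi\int\vartheta^2\,d\lambda/\lambda=1$. For $z=(t,s)$ and $w=(t',s')$, put $u=s/s'$, $y=(t-t')/s'$ and
\[
k(z,w)=\sqrt u\int_1^2e^{iy\lambda}\,\overline{\widehat\psi(u\lambda)}\,\vartheta(\lambda)\,d\lambda .
\]
By Plancherel's theorem in $t'$, the integral of $k(\cdot,w)$ against complex white noise on $(\HH,dt'ds'/s'^2)$ has covariance \eqref{cov}. Let $X_v$ be the contribution of the cell $v$.

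We have $e^{d(z,w)}\le(1+u^2+y^2)/u$. Integration by parts in $\lambda$ gives, for each $j$,
\[
|k(\cdot,w)|_j(z)\le C_j\min(u,u^{-1})^{17/2}(1+y^2)^{-17/2}\le C_j'e^{-17d(z,w)/2}.
\]
By the Sobolev inequality, the supremum of $|X_v|_3$ over a cell $w$ has fourth moment at most $Ce^{-34d(v,w)}$. Thus $\EE G_v^4\le C\sum_we^{-2d(v,w)}<\infty$. Fernique's theorem gives the tail bound. \qed

\subsection{Proof of Lemma \ref{L2}}
For a real tangent vector $\xi\ne0$, the derivative $\partial_\xi X(z)$ is not a complex multiple of $X(z)$. Otherwise $X$ would be perfectly correlated along the orbit of the one-parameter affine group tangent to $\xi$. By Lemma \ref{L1}, the covariances of $(X,\nabla X)$ at two points are at most $Ce^{-6d}$. For large $\ell_0$, diagonal dominance therefore gives
\[
\EE\Big|\sum_i\big(\theta_i\partial_{\xi_i}X(z_i)+b_iX(z_i)\big)\Big|^2\ge C^{-1}\sum_i(|\xi_i|^2+|b_i|^2)
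\]
for points as in (a), all $b_i\in\mathbb C$, and all $|\theta_i|=1$. This proves (a).

It also shows that, given values $X(z_i)$ of modulus at least $c/2$, the Gaussian vector $(\nabla g(z_i))_i=(2\sigma\Re(\overline X\nabla X)(z_i))_i$ has covariance at least $C^{-1}$ times the identity. Hence
\[
\PP(|g|_1(z_i)\le2\delta_i\text{ for all }i)\le\prod_iC\delta_i^3 .
\]
In a $\delta$-weak cell, $|g|_1\le2\delta$ at some point of a fixed $\delta^{21/20}$-net with at most $C\delta^{-21/10}$ points. A union bound gives (b). Part (c) follows from the same density bounds for $m=1$, by Bulinskaya's lemma and the Kac--Rice formula \cite[Chapter 6]{AW}. \qed

\subsection{Proof of Lemma \ref{L3}}
Let $g_\tau=(1-\tau)g_0+\tau g_1$ and $Z=\{(z,\tau)\in A\times[0,1]:g_\tau(z)=0\}$. On $Z$ we have $|g_0|\le|g_1-g_0|$, so
\[
|\nabla g_\tau|\ge|g_0|_1-|g_1-g_0|_1>|g_0|_1/2 .
\]
The field $V=-(g_1-g_0)\nabla g_\tau/|\nabla g_\tau|^2$ thus has norm less than $1/50$ on a neighborhood of $Z$, which we take within distance $1$ of $A$. Choose a smooth $\chi\in[0,1]$ supported in this neighborhood and equal to one near $Z$. Let $T$ be the time-one map of $\chi V$.

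Along a trajectory, $y(\tau)=g_\tau(z_\tau)$ satisfies $y'=(1-\chi)(g_1-g_0)$. In case (a), $y'=0$ near every zero of $y$, so the sign of $y$ is constant. In case (b), we have $g_1>g_0$ at every zero of $g_\tau$ outside $A$. So $y'\ge0$ near every zero of $y$, and $y$ cannot reach zero from above. \qed

\subsection{Proof of Lemma \ref{L4}}
For $z=(t,s)\in D_1$ and $v=(t',s')\notin[0,1]\times(0,1]$,
\[
e^{d(z,v)}\ge\frac{(t-t')^2+s'^2}{2ss'}\ge\frac{1+t'^2+s'^2}{Css'}\ge\frac{e^{d(v_J,v)}}{Cs}.
\]
This gives the first claim. There are $2^n$ cells of width $2^{-n}$ over $J$. Outside an event of probability $C2^{-4n/5}$, none of them is $2^{-2n}$-weak and $|X|_3\le2^{n/30}$ within distance $1$ of each. For large $n$ it follows that $|g|_1\ge s^2$ on these cells. Sum over $n$ and use the first claim. \qed

\subsection{Proof of Proposition \ref{P1}}\label{pf:P1}
Consider balls $B(v_i,\rho_i)$ whose enlargements $B(v_i,\rho_i+\ell_0)$ are disjoint. By independence, they all satisfy (B1) with probability at most $\prod_iC\exp(-\rho_i^{4/3}/C)$.

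For a given $v$, the number of sequences in (B3) is at most
\[
e^{4R}\Big(\sup_u\sum_we^{-2d(u,w)}\Big)^j\le e^{4R}C^j .
\]
Since $jR^{1/5}\ge R^{11/10}$, we have $e^{4R}(C\delta_R^{9/10})^j\le e^{-9R}$ for large $R$. Weak cells belonging to different balls are $\ell_0$-separated. By Lemma \ref{L2}(b), the balls therefore have prescribed types among (B2) and (B3) with probability at most $\prod_iCe^{-9\rho_i/2}$. In particular, a cell fails to be regular with probability at most $C\sum_{\rho\ge R}e^{-7\rho/2}$.

Now take a descent as in the statement. Cover each regular cell $v$ that it meets by $B(v,\ell_0)$, and assign $\rho=0$ to this ball. Cover each other cell that it meets by the enlargement of a bad ball. From this cover, take a shortest chain of intersecting balls $B(v_i,\rho_i+\ell_0)$, $1\le i\le m$, that joins the endpoints of the descent. The balls are distinct, nonconsecutive ones are disjoint, and $\sum_i(\rho_i+\ell_0)\ge n/3$. Label each ball with one of five types: (B1), (B2), (B3), regular in $\mathcal N$, or regular outside $\mathcal N$. The last type occurs at most $N$ times.

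The probability of a given labelled chain is bounded by each of five products. These correspond to the types (B2) and (B3) at even indices and at odd indices, the type (B1) at even indices and at odd indices, and the cells in $\mathcal N$. Take their geometric mean with weights $0.47,0.47,0.02,0.02,0.02$. For large $R$ this gives the bound
\[
p_0^{-N/50}\prod_{i:\rho_i=0}p_0^{1/50}\prod_{i:\rho_i\ge R}e^{-2.1\rho_i}.
\]
Given the radii, there are at most $C_M\prod_iCe^{2\rho_i}$ choices of centers and labels. Insert the factor $e^{-n/60}\prod_ie^{(\rho_i+\ell_0)/20}\ge1$ and sum. The probability in question is at most
\[
C_Mp_0^{-N/50}e^{-n/60}\sum_{m\ge1}\Big(Cp_0^{1/50}+C\sum_{\rho\ge R}e^{-\rho/20}\Big)^m .
\]
The series is at most $1$ for small $p_0$ and large $R$. \qed

\subsection{Proof of Proposition \ref{P2}}\label{pf:P2}
Let $\Lambda$ be the set of centers in $B(x,R)$, and let $\Delta(z)=\max(R,d(x,z))$. Since $x$ lies in no ball of type (B1) or (B2),
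\begin{equation}\label{reg}
G_v\le2\Delta(v)^{2/3},\qquad|X|_3\le C\Delta^{2/3},\qquad|g|_1\ge e^{-5\Delta-10}.
\end{equation}

{\bf Step 1: the weights.}
Let $S$ be the union of $B(x,4R^{19/20})$ and the balls $B(w,2\log R)$ over all $\delta_R$-weak cells $w$. Put $\omega=R^{-3/4}$ on $S$ and $\omega=6$ elsewhere. Let $d_\omega$ be the distance obtained by weighting length with $\omega$, and define
\[
a(z)=\exp\big(R^{1/5}-d_\omega(x,z)\big),\qquad\phi=(1+a)^\sigma .
\]
Then $\log a$ is $6$-Lipschitz and $|\phi-1|\le a$. We claim that
\begin{equation}\label{decay}
a(z)\le\exp\big(31R^{19/20}-6d(x,z)\big),\qquad z\in B(x,R).
\end{equation}
It suffices to show that a path from $x$ to $z$ has length $l\ge d(x,z)-5R^{19/20}$ outside $S$. We may assume $l\le R$. Start at its last visit to $B(x,4R^{19/20})$ and follow it to its end. Whenever it touches one of the balls $B(w,2\log R)$, record $w$ and jump to its last visit to $B(w,2\log R+\ell_0)$.

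The recorded cells are $\ell_0$-separated. The chain from $x$ through the first $i$ of them has length at most $4R^{19/20}+l+i(4\log R+\ell_0)$. For $i=j=\lceil R^{9/10}\rceil$ this is less than $2R$. Since $B(x,2R)$ is not of type (B3), fewer than $j$ cells are recorded. Hence
\[
d(x,z)\le4R^{19/20}+l+j(4\log R+\ell_0)\le l+5R^{19/20},
\]
which proves \eqref{decay}.

{\bf Step 2: the target.}
View $X_v$ in the separable Banach space of $C^2$ functions $u$ for which $e^{7d(v,\cdot)}|u|_2$ vanishes at infinity, with the supremum of this quantity as the norm. The support of its law is a linear subspace. For $v\in\Lambda$, put
\[
X_v^*=\phi(v)X_v+R^{-1}a(v)u_v ,
\]
where $u_v$ lies in the support and $e^{8d(v,\cdot)}|u_v|_3\le R^{2/3}$. Let $X^*=\sum_{v\in\Lambda}X_v^*+\sum_{v\notin\Lambda}X_v$. We now choose the $u_v$. Note that $a\ge a(x)/2$ on $B(x,2\sqrt R)$, and that $\sum_{v\notin\Lambda}|X_v|\le1/R$ on $B(x,0.95R)$.

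If $\sigma=-1$, take $u_v=0$. Since $\phi(v)\le e^{6d(v,z)}/a(z)$, on $\Gamma$ we have $|X^*|\le CR^{2/3}\delta_R+1/R<c/2$.

If $\sigma=1$, draw the $u_v$ as independent copies of the $X_v$. They satisfy the required bound with probability $1-o(1)$, and then $|\nabla X^*|\le CR^{2/3}a(x)$ on $\Gamma$. For $z\in\Gamma$, the variable $X^*(z)$ is a shifted circular Gaussian of variance at least $a(x)^2/(8R^2)$. So $|X^*(z)|\le R^{-5}a(x)$ has probability at most $CR^{-8}$. Take a union bound over at most $2R^7$ points spaced $R^{-6}$ apart on $\Gamma$. We obtain a choice of $(u_v)$ with $|X^*|\ge R^{-5}a(x)/2>2c$ on $\Gamma$, and we fix it.

In both cases $e^{8d(v,\cdot)}|X^*_v|_3\le e^R$. By the Arzel\`a--Ascoli theorem, the elements of the support with this bound are covered by finitely many balls of radius $e^{-19R}/2$ centered in the support. Each such ball has positive probability. Hence, with probability at least some $\eta=\eta(R)>0$, every resampled $X_v'$ is within $e^{-19R}$ of $X_v^*$. We work on this event. Then
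\[
|X'-X^*|_2\le e^{-10R-7d(x,\cdot)},
\]
and (a) follows. Using \eqref{reg}, \eqref{decay} and the Lipschitz bound on $\log a$, we also get
\begin{equation}\label{size}
|X'-X|_2(z)\le CR^{2/3}\min\Big(a(z),\,e^{31R^{19/20}-6d(x,z)}\Big),\qquad z\in\HH .
\end{equation}

{\bf Step 3: monotonicity near $x$ and on weak cells.}
Let $U$ be the set of $z\in B(x,0.95R)$ that lie in $B(x,3R^{19/20})$ or in a $\delta_R$-weak cell. For $z\in U$ we have $B(z,\log R)\subset S$. For either sign,
\[
|\phi(v)-\phi(z)|\le|\phi(z)-1|\,|a(v)/a(z)-1| .
\]
The last factor is at most $2R^{-3/4}d(v,z)$ if $d(v,z)\le\log R$, and at most $e^{6d(v,z)}$ in general. At the point $z$, write
\[
X^*-\phi(z)X=\sum_{v\in\Lambda}\Big((\phi(v)-\phi(z))X_v+\frac{a(v)u_v}R\Big)+(1-\phi(z))\sum_{v\notin\Lambda}X_v .
\]
The terms $u_v$ occur only when $\phi-1=a$, and they contribute at most $CR^{-1/3}a(z)$. Also $|\phi(z)-1|\ge e^{-6R}/2$, which absorbs the error $X'-X^*$. Therefore
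\[
|X'(z)-\phi(z)X(z)|\le CR^{2/3}(R^{-3/4}+R^{-1})|\phi(z)-1|<c\,|\phi(z)-1| .
\]
If $\sigma=1$ and $|X(z)|\ge c$, this gives $|X'(z)|>c$. If $\sigma=-1$ and $|X(z)|\le c$, it gives $|X'(z)|<c$. So $g'>0$ on $\{g\ge0\}\cap U$.

{\bf Step 4: stability elsewhere.}
If $z\in B(x,0.95R)\setminus U$, then $|g|_1(z)>\delta_R$ by \eqref{reg} and the definition of a weak cell. Also $a(z)\le\delta_R^2$, so \eqref{size} gives $|g'-g|_1\le CR^{4/3}\delta_R|g|_1$ at $z$.

If $d(x,z)>0.95R$, then $6d(x,z)-5\Delta(z)\ge0.7\,d(x,z)$. So \eqref{reg} and \eqref{size} give $|g'-g|_1\le e^{-d(x,z)/2}|g|_1$ at $z$.

Lemma \ref{L3}, with $A$ the closure of $\HH\setminus U$, now gives (b).

On the annulus in (c) we have $|g'|_1\ge1/C_R$ and $|g'|_2\le C_R$. Hence two points of $E'$ on the circle, at a sufficiently small distance depending on $R$, are joined in $E'$ within the annulus. Indeed, if $g'\ge1/(2C_R)$ at one of them, we join them directly. Otherwise we first move both a short fixed distance along $\nabla g'$. This proves (c). \qed

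\subsection{Proof of Proposition \ref{P3}}\label{pf:P3}
Let $\mathcal D(M,\varepsilon,h)$ be the event that $E$ contains a descent of $[-M,M]\times[\varepsilon,h]$. Suppose that $E^\sigma_{c_0}$ percolates. By scaling, there is $M\ge1$ such that $\PP(\mathcal D(M,\varepsilon,1))\ge0.9$ at level $c_0$ for all $\varepsilon$.

We will choose constants $k,R,N,n$ in this order, uniformly for $c\in[c_0/2,2c_0]$, and then a power of two $\varepsilon_0\le2^{-n}e^{-2R}$. A descent is compact, so it persists under a small change of level. Thus $\PP(\mathcal D(M,\varepsilon_0,1))\ge0.8$ for all $c$ near $c_0$. Fix such a $c$. We prove by induction that
\[
q(\varepsilon):=\PP\big(\mathcal D(3M,\varepsilon,1/4)\big)\ge1/2,\qquad\varepsilon=\varepsilon_0,\ \varepsilon_0/2,\ \dots
\]
This implies that $E_c^\sigma$ percolates. The first case is clear. Assume that $q(2\varepsilon)\ge1/2$.

{\bf Step 1: most cells have two descents nearby.}
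Call a dyadic interval $J$ \emph{successful} if, in the coordinates where $J=[0,1]$, the field $X^J$ is tame on $D_{1/R}$ and $\{\sigma(|X^J|-c)>0\}$ contains a descent of $[0.4,0.6]\times[\varepsilon/8,1/(8R)]$. With probability $q(2\varepsilon)$, the set $E$ contains a descent of
\[
\Big[\frac12-\frac{3M}R,\frac12+\frac{3M}R\Big]\times\Big[\frac{2\varepsilon}R,\frac1{4R}\Big].
\]
By Lemmas \ref{L3} and \ref{L4}, $J$ is therefore successful with probability at least $1/3$ when $R$ is large.

Choose $k$ so that $2^{k-1}$ independent trials with success probability $1/3$ give at most one success with probability at most $p_0^2$. Call $v_I$ \emph{fertile} if at least two dyadic subintervals of $I$ of length $2^{-k}|I|$ are successful.

Among $m$ distinct dyadic intervals, at least $m/2$ have a half that contains none of the $m$ intervals. This is because, in the forest ordered by inclusion, there are fewer vertices with two or more children than leaves. Choose one such half for each of these intervals. The chosen halves do not overlap. By independence, the set $\mathcal N$ of infertile cells satisfies the hypothesis of Proposition \ref{P1}.

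Let $x=v_I$ be regular and fertile, with $|I|\le1$. For its two successful intervals $J$, Lemma \ref{L4} and \eqref{reg} give $|X-X^J|_1\le CR^{2/3}s^8\le s^6$ on $D_{1/R}$. By Lemma \ref{L3}, $E$ contains two \emph{arms}. These are paths that start in $B(x,\sqrt R)$, reach height $\varepsilon/4$ or less in the original coordinates, and stay below height $|J|$ over the middle thirds of the two intervals.

{\bf Step 2: attaching the arms.}
Let $\Omega=[-2M,2M]\times[\varepsilon/2,1/2]$. Call a cell $x$ \emph{inner} if it meets $[-M,M]\times[2^{-n},1]$ and $B(x,R+3)$ lies in the interior of $\Omega$. By the choice of $\varepsilon_0$, at most $N_0=N_0(M,R)$ cells meeting that rectangle are not inner.

Let $\mathcal B$ be the event that $\mathcal D(M,2^{-n},1)$ holds, $\mathcal D(3M,\varepsilon,1/4)$ fails, and every descent of $[-M,M]\times[2^{-n},1]$ meets more than $N+N_0$ regular fertile cells. By Proposition \ref{P1}, we can choose $n$, given $N$, so that
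\begin{equation}\label{q}
q(\varepsilon)\ge0.7-\PP(\mathcal B).
\end{equation}

Put $B_x=B(x,R+1)$. For an inner cell $x$, let $\mathcal E_x$ be the event that there is a path $\pi_x\subset E\cap\Omega$, from the top of $\Omega$ to a point $z_x\in B_x$, such that:
\begin{itemize}
\item[(E1)] $(E\setminus B_x)\cup\pi_x$ contains no descent of $\Omega$;
\item[(E2)] if $d(x,y)\ge\ell_1$, then $z_x$ is joined to the bottom of $\Omega$ in $(E\cap\Omega)\setminus B_y$;
\item[(E3)] the bound of Proposition \ref{P2}(c) holds for $E$ at $x$.
\end{itemize}
Here $\ell_1\ge2R+7$ is a large constant depending on $R$ and $k$. For measurability, the paths may be taken polygonal with rational vertices.

On $\mathcal B$, a descent $\pi\subset E$ of $[-M,M]\times[2^{-n},1]$ meets at least $N$ inner, regular, fertile cells. For such a cell $x$, stop $\pi$ at a point $z_x$ of the cell. Apply Proposition \ref{P2}, with $\Gamma$ made of the geodesics from $z_x$ to the starting points of the two arms. We claim that $X'$ then satisfies $\mathcal E_x$, with $\pi_x$ the part of $T\pi$ after its last visit to height $1/2$.

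For (E1), the map $T^{-1}$ sends $(E'\setminus B_x)\cup\pi_x$ into $E$. A descent of $\Omega$ in that set would thus give $\mathcal D(3M,\varepsilon,1/4)$ for $X$, which is excluded. For (E2), the images of the arms lie in $I\times(0,|I|]$ and are at Euclidean distance at least $2^{-k-1}|I|$ from each other. A ball of radius $R+1$ that meets both is at bounded distance from $x$. For large $\ell_1$, the ball $B_y$ therefore misses $\Gamma$ and one of the two images. Finally, (E3) is part of Proposition \ref{P2}.

Since $X'$ has the law of $X$, we conclude that
\begin{equation}\label{mv}
\eta N\,\PP(\mathcal B)\le\sum_x\PP(\mathcal E_x).
\end{equation}

{\bf Step 3: only boundedly many $\mathcal E_x$ occur.}
Suppose that $\mathcal E_x$ holds for all $x$ in a set $\mathcal X$ of $m$ cells that are pairwise at distance at least $\ell_1$. Call the components counted in (E3), over all $x\in\mathcal X$, \emph{gates}. There are at most $mK_0$ gates. Let $F_x$ be the set of points joined to the top of $\Omega$ by a path in $((E\setminus B_x)\cup\pi_x)\cap\Omega$. Membership in $F_x$ is constant along any path in $(E\cap\Omega)\setminus B_x$, and in particular on each gate. For a gate $O$, let
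\[
\nu(O)=\#\{x\in\mathcal X:O\subset F_x\}.
\]

Follow $\pi_x$, which lies in $F_x$. The first gate that it meets has $\nu=m$, because no $B_y$ has yet been entered. The gate at its last visit to the circle $\{d(x,\cdot)=R+2\}$ has $\nu=1$. Indeed, for $y\ne x$, (E2) joins this gate to the bottom of $\Omega$ outside $B_y$, so it is not in $F_y$ by (E1) for $y$.

Between these two gates, $\pi_x$ splits into finitely many subpaths with endpoints in gates, each meeting at most one $B_y$. Along each subpath $\nu$ changes by at most one. So every value $1,\dots,m$ is taken by a gate in $F_x$, and
\[
m\sum_{i=1}^m\frac1i\le\sum_{x\in\mathcal X}\ \sum_{O\subset F_x}\frac1{\nu(O)}\le mK_0 .
\]
Thus $m\le e^{K_0}$, and at most $K=Ce^{\ell_1+K_0}$ of the events $\mathcal E_x$ occur together.

The constants $K$ and $\eta$ do not depend on $N$, $n$ or $\varepsilon$. Choose $N\ge10K/\eta$. Then \eqref{mv} gives $\PP(\mathcal B)\le0.1$, and \eqref{q} completes the induction. \qed

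\subsection{Proof of Proposition \ref{P4}}\label{pf:P4}
Let $V$ be a Euclidean ray in $\HH$ issuing from the origin. Suppose that each $p\in L_c\cap V$ is measurably assigned a set $S_p\subset(0,\infty)$, which is dilated when the field is dilated. Fubini's theorem and dilation invariance give
\begin{equation}\label{mt}
\EE\,\#\{p:1\in S_p\}=\EE\sum_{p:\,1\le s(p)<e}\ \int_{S_p}\frac{d\lambda}\lambda .
\end{equation}
By Lemma \ref{L2}(c), the number of terms on the right has finite mean.

Write $V_b=\{t=b\}$. For $p\in L_c\cap V_0$, follow the contour from $p$ into $\{t>0\}$ until it returns to $V_0$, or forever if it does not return. Call this arc $\gamma_p$, and put $r(p)=\sup_{\gamma_p}t$. Reversing time amounts to conjugating $\widehat\psi$, so everything below also holds for arcs that go to the left.

{\bf Step 1: almost surely $r(p)<\infty$ for all $p$.}
Consider the contours on which $t+s$ is bounded below and unbounded above. The mean number of them with $\inf(t+s)\in[b,b')$ is additive in the interval. By affine invariance it is the same for all intervals, so it is $0$ or $\infty$. For the interval $[-2,-1)$, each such contour meets the ray $\{t+s=0\}$. Apply \eqref{mt} on this ray, with $S_p$ the set of $\lambda$ such that the infimum along the contour through $p$ lies in $[-2\lambda,-\lambda)$. The mean is finite, so almost surely there is no such contour.

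Suppose now that $r(p)=\infty$ occurs with positive probability. By ergodicity it then occurs for infinitely many $p$. Take $\sigma=1$, $x=v_{[0,1]}$ and $\Gamma=V_0\cap B(x,\sqrt R)$. For large $R$, with positive probability $x$ is regular and the interior of $\Gamma$ contains three such points $p_1,p_2,p_3$, in order of height.

Push $\gamma_{p_1}$ and $\gamma_{p_3}$ slightly into $E$, keeping their starting points on $\Gamma$. This gives disjoint properly embedded half-lines $\pi_1,\pi_3\subset E\cap\{t\ge0\}$. The set $\pi_1\cup\Gamma\cup\pi_3$ separates $\gamma_{p_2}\setminus\{p_2\}$ from $\{t<0\}$. On the event in Proposition \ref{P2}, $T$ maps this set into $E'$, and it maps a tail of $\gamma_{p_2}$ into a contour of $X'$. That contour lies in $T\{t\ge0\}\subset\{t+s>0\}$, and $t+s$ is unbounded on it. Since $X'$ has the law of $X$, this contradicts the previous paragraph.

{\bf Step 2: consequences of non-percolation.}
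Assume from now on that neither sign percolates. A \emph{traverse} of $[b,b']$ is an arc of $L_c$ from $V_b$ to $V_{b'}$ whose interior lies in $\{b<t<b'\}$. The \emph{floor} of an arc is the infimum of its height. By planar duality, every interval almost surely has traverses below every height.

Each $\gamma_p$ has a positive floor. Otherwise, since $r(p)<\infty$, pushing it to either side would show that both signs percolate. Let $m_p(b)$ be the floor of $\gamma_p$ stopped when it first meets $V_b$, if it does. This is nonincreasing in $b$. For fixed $0<u<w$, we claim that as $\varepsilon\to0$,
\begin{gather}
\PP\big(\exists p:\ u\le r(p)\le w,\ m_p(u)\le\varepsilon\big)\to0,\label{e1}\\
\PP\big(\exists p:\ r(p)\ge w,\ m_p(u)\ge\varepsilon/2,\ m_p(w)\le2\varepsilon\big)\to0.\label{e2}
\end{gather}
By \eqref{mt} with $S_p=[r(p)/w,r(p)/u]$, only finitely many $p$ have $r(p)\in[u,w]$. This gives \eqref{e1}. For \eqref{e2}, take
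\[
S_p=\{\lambda:\ r(p)\ge\lambda w,\ m_p(\lambda u)\ge\lambda\varepsilon/2,\ m_p(\lambda w)\le2\lambda\varepsilon\}.
\]
If $\lambda,\lambda'\in S_p$ and $\lambda'u\ge\lambda w$, monotonicity gives $\lambda'\le4\lambda$. So $\int_{S_p}d\lambda/\lambda\le\log\max(4,w/u)$. Also $S_p$ is empty once $2\varepsilon r(p)/w$ is less than the floor of $\gamma_p$. Dominated convergence in \eqref{mt} proves \eqref{e2}.

{\bf Step 3: a short piece detects the floor of a traverse.}
Below, $o(1)$ refers to $\delta\to0$, uniformly in $\varepsilon\le\delta$. For each such $\varepsilon$, the following holds with probability $1-o(1)$.
\begin{itemize}
\item[$(*_\varepsilon)$] Every arc $\zeta\subset L_c\cap([0,2]\times(0,\delta])$ whose time projection has length at least $1/25$ lies in a traverse of $[-1,3]$. The floors of $\zeta$ and of this traverse are both less than $\varepsilon/2$ or both greater than $2\varepsilon$.
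\end{itemize}
Indeed, $\zeta$ contains a traverse $\zeta_0$ of one of the finitely many intervals $[b,b+u]\subset[0,2]$ with $u=1/50$ and $b\in u\mathbb Z$. Use \eqref{e1} with $\delta$ in place of $\varepsilon$, to the right from $V_b$ and to the left from $V_{b+u}$. It shows that $\zeta_0$ continues to $V_3$ without returning to $V_b$, and to $V_{-1}$ without returning to $V_{b+u}$. These continuations form a traverse of $[-1,3]$. It contains $\zeta$, because $\zeta$ meets it and avoids its endpoints. If the floor of $\zeta_0$ is less than $\varepsilon/2$, so are both floors in $(*_\varepsilon)$. Otherwise, by \eqref{e2}, the whole traverse stays above $2\varepsilon$.

{\bf Step 4: a contradiction with independence.}
There is almost surely a traverse of $[-1,3]$ below height $\delta/4$, and any traverse with a lower floor lies beneath it. So we can fix $\varepsilon\le\delta$ such that, with probability $1-o(1)$, every traverse of $[-1,3]$ with floor at most $2\varepsilon$ lies below $\delta/4$.

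For $\varepsilon'\le\varepsilon$, let $\mathcal A$ be the event that some traverse of $[-1,3]$ has floor in $[\varepsilon',\varepsilon]$. By $(*_{\varepsilon'})$, its probability is $o(1)$ when $\varepsilon'=\varepsilon$, and it increases by $o(1)$ when $\varepsilon'$ is halved. It tends to one as $\varepsilon'\to0$. We can therefore choose $\varepsilon'$ with $\PP(\mathcal A)=1/2+o(1)$.

For $J=[0,1]$ and $J=[1,2]$, let $\mathcal A_J$ be the event that $\{|X^J|=c\}$ contains an arc over the middle fifth of $J$ and below height $\delta/2$, with time projection of length at least $1/20$ and floor in $[\varepsilon',\varepsilon]$. We work on the events $(*_\varepsilon)$ and $(*_{\varepsilon'})$, the event of Lemma \ref{L4}, and the event used to choose $\varepsilon$.

If $\mathcal A$ holds, its traverse contains a traverse of the middle tenth of $J$, whose floor must lie in $(2\varepsilon',\varepsilon/2)$. Lemma \ref{L3} then gives $\mathcal A_J$. Conversely, if $\mathcal A_J$ holds, Lemma \ref{L3} gives an arc $\zeta$ as in Step 3 with floor in $[\varepsilon'/2,2\varepsilon]$. The traverse containing it has floor in $(2\varepsilon',\varepsilon/2)$, so $\mathcal A$ holds.

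Thus both events $\mathcal A_J$ agree with $\mathcal A$ up to probability $o(1)$. They are independent, so $1/2=1/4+o(1)$, which is impossible. \qed

\subsection{Proof of Theorem \ref{thm}}\label{pf:thm}
{\bf The critical levels.}
Apply Proposition \ref{P1} with regular cells defined at level $1$ and with $R$ fixed. By \eqref{reg}, $|X|_1\le C_R$ on $B(v,3)$ for every regular $v$. Taking $\mathcal N=\emptyset$ shows that $E_c^+$ does not percolate for $c>C_R$.

For small $c$, let $\mathcal N$ consist of the cells $v$ for which $\{|X|\le2c\}\cap B(v,3)$ has area at least $c^{3/2}$. By Lemma \ref{L2}(a), the product of these areas over $m$ cells that are $(\ell_0+6)$-separated has mean at most $(Cc^2)^m$. So these cells all lie in $\mathcal N$ with probability at most $(C\sqrt c)^m$. Any finite set of cells has such a separated subset of proportional size. Hence $\mathcal N$ satisfies the hypothesis of Proposition \ref{P1} when $c$ is small. If a path in $E_c^-$ meets a regular cell $v$ and leaves $B(v,2)$, the gradient bound shows that the above area is at least $c/C_R'$. For small $c$ this forces $v\in\mathcal N$. So $E_c^-$ does not percolate for small $c$.

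By monotonicity in $c$ and Proposition \ref{P3}, $E_c^+$ percolates exactly for $c<c_+$ and $E_c^-$ exactly for $c>c_-$, where $c_+<\infty$ and $c_->0$. By Proposition \ref{P4}, these two open sets cover $(0,\infty)$. Hence $0<c_-<c_+<\infty$.

{\bf Part (a).}
Exactly one sign percolates. No end of a contour stays in a Euclidean bounded set, since it would tend to the time axis and both signs would percolate. Because one sign does percolate, there is a random $h\in(0,1)$ such that every traverse of $[-1,0]$ or $[0,1]$ reaches height at least $h$.

Suppose that a non-closed contour exists with positive probability. It is not a vertical line, so it meets $V_b$ for some rational $b$. By translation invariance and ergodicity under dilations, there are then points $p_i\in V_0$ on non-closed contours with heights tending to zero. The component of $L_c\cap([-1,1]\times(0,1])$ through $p_i$ is a compact arc that reaches the top or a side of this box. It therefore meets $[-1,1]\times[h,1]$. By transversality only finitely many components do so. Finitely many compact arcs cannot contain all the $p_i$, so every contour is closed.

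The percolating sign has an unbounded component, since only finitely many components meet a given compact segment. Any unbounded component lies outside every contour. A path between two unbounded components meets finitely many contours and can be rerouted around them. So the unbounded component is unique.

{\bf Part (b).}
Both signs percolate. Let $I$ have rational endpoints. For a small rational $h$, every rectangle $I\times[\varepsilon,h]$ has descents of both signs. By planar duality it also has a descent in $L_c$. The top side contains finitely many points of $L_c$. Hence some contour has an end that stays in $I\times(0,h]$ and tends to the time axis.

Fix a sign $\sigma$. Take such ends over $[-2,-1]$ and over $[1,2]$, and push them slightly into $E_c^\sigma$. For large $R$, with positive probability $x=v_{[0,1]}$ is regular and both starting points lie in $B(x,\sqrt R)$. Apply Proposition \ref{P2} to the geodesic between these points. It follows that, with positive probability, $E_c^\sigma$ contains a Euclidean bounded curve whose two ends approach the time axis on opposite sides of the origin and away from it. Such a curve separates a Euclidean half-disc about the origin from infinity.

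By ergodicity under dilations, almost surely every half-disc about the origin is separated from infinity in this way, for each sign. So all contours and all components of $E_c^\pm$ are Euclidean bounded. There is a non-closed contour over every interval, so there are infinitely many. Each borders an unbounded component of each sign, so there are also infinitely many of those.

It remains to bound the lengths. For $z\in L_c$, let $H(z)<\infty$ be the supremum of the height on its contour. By affine invariance and Lemma \ref{L2}(c), the mean image of hyperbolic length on $L_c$ under $z\mapsto(t,s,H/s)$ is $s^{-2}dt\,ds\otimes\mu$, where $\mu$ is a finite measure on $[1,\infty)$. Euclidean length is $s$ times hyperbolic length. So the mean Euclidean length of $\{z\in L_c:t\in I,\ b\le H\le b'\}$ equals
\[
|I|\,\mu([1,\infty))\log(b'/b)<\infty,\qquad 0<b<b'.
\]
Every contour therefore has finite Euclidean length. Each end of a non-closed contour converges, and its limit lies on the time axis because $L_c$ is properly embedded in $\HH$. Every interval $I$ contains such a limit. \qed

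\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}
Put $\widehat\psi_\kappa(\lambda)=\lambda^{-\kappa/2}\widehat\psi(\lambda)$. If $Z_F$ is the spectral random measure of $\Phi$, then
\[
s^{-\kappa/2}W_\Phi(t,s)=\sqrt s\int_0^\infty e^{it\lambda}\,\overline{\widehat\psi_\kappa(s\lambda)}\,\lambda^{\kappa/2}Z_F(d\lambda).
\]
For large $\lambda$ we can write $\lambda^{\kappa/2}Z_F(d\lambda)=(1+O(\lambda^{-\alpha}))Z(d\lambda)$, where $Z$ is the spectral random measure of a white noise. Let $X$ be the AWT of this white noise with wavelet $\psi_\kappa$.

For $s\le1$, the Gaussian field $s^{-\kappa/2}W_\Phi-X$ and its first two covariant derivatives have variance $O(s^{\min(2\alpha,1)})$. Apply the Sobolev inequality on each cell, Gaussian moment bounds, and the Borel--Cantelli lemma. Almost surely this field tends to zero as $s\to0$, locally uniformly in $t$. The same then holds for $s^{-\kappa/2}|W_{f+\Phi}|-|X|$, for all the signals $f$ in the statement.

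For (a), choose rationals with $c_-<c_1<c<c_2<c_+$. At small heights, $s^{-\kappa/2}|W_{f+\Phi}|$ is less than $c$ on the descents in $E^-_{c_1}$, and greater than $c$ on those in $E^+_{c_2}$. By planar duality, its level set contains a descent of $I\times[\varepsilon,h]$ for some $h$ and all $\varepsilon$. As $c$ is a regular value, finitely many contours meet the top side. One of them works for all $\varepsilon$.

For (b), suppose that $c>c_+$. At small heights, such an arc would lie in $E^+_{c_2}$ for a rational $c_2\in(c_+,c)$. This set does not percolate, which is a contradiction. The case $c<c_-$ is symmetric. \qed

\end{document}
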